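\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Normal}{\mathcal N}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\hDelta}{\hat\Delta}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\newenvironment{proof}{\par\noindent{\bf Proof\ }}
  {\hfill\rule{1.5ex}{1.5ex}\par\vspace{2mm}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{High-Dimensional Limits for Log-Density-Ratio Estimation\\
from Rotation Invariance and Monotonicity}
\author{Claude}
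\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the high-dimensional limits obtained by Bach~\cite{Bach} for two
ridge-regularized estimators of the log-density ratio between $\Normal(\Delta,I)$ and $\Normal(0,I)$.
For the variational estimator, the original proof applies the convex Gaussian min-max theorem (CGMT) to
a truncated dual problem. We instead freeze the weight of one observation at a deterministic value.
Rotation invariance then gives the law of the fitted score of that observation, and monotonicity turns
this into the law of its true weight. The limiting equations are the averaged optimality conditions. No
Gaussian comparison, Hessian, truncation or random matrix theory is needed. For the spectral estimator,
rotation invariance reduces the problem to two scalars, which one rank-one update computes. Both
theorems are proved under their original assumptions and with their original modes of convergence.
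\end{abstract}

\section{Introduction}

The log-density ratio of two distributions $p$ and $q$ can be estimated from samples by maximizing an
empirical version of a variational formula for the Kullback--Leibler divergence~\cite{DV,NWJ}, or by
solving a family of least-squares problems, as in the spectral method of~\cite{BachSpectral}.
Bach~\cite{Bach} compares these two approaches for Gaussian distributions with different means, when the
dimension $m$ grows in proportion to the sample sizes $n_p$ and $n_q$. His main results, Theorems~1
and~2 of~\cite{Bach}, give the exact limits of the two ridge-regularized estimators.

The variational limit is the harder one. Its proof in~\cite{Bach} passes to an entropy dual, truncates
both variables, and applies the CGMT. It then takes the limit of the auxiliary problem by
epi-convergence, removes the truncation, solves a variational problem over functions, and recovers the
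estimator by differentiating perturbed optimal values. The outcome is a scalar equation of the form
\begin{equation}
 \log A+\alpha_q\lambda A=\eta+\xi H,\qquad H\sim\Normal(0,1),\qquad \alpha_q=\lim m/n_q .
 \label{eq:intro}
\end{equation}

This equation has a direct explanation. The estimator gives an exponential weight to each observation
from $q$. If the weight of one observation $y$ is frozen at a deterministic value $t$, then $y$ only
shifts the linear term of the objective, by $-ty/n_q$. The rest of the objective is rotation invariant in
law, so the maximizer is a multiple $\lambda$ of the linear term plus a uniformly oriented vector. Its
inner product with $y$ is therefore nearly Gaussian, with a shift
$-\lambda t\|y\|^2/n_q\approx-\alpha_q\lambda t$. This is the second term of \eq{intro}. Deterministic
values of $t$ suffice because, by convexity, the problem frozen at $t$ decides whether the true weight
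exceeds $t$.

\paragraph{Contributions.}
After fixing notation in \mysec{setup}, we turn this observation into a complete proof of
\cite[Theorem~1]{Bach} in \mysec{var}. It uses only convexity, elementary properties of Gaussian vectors
and convergence in distribution. The existence of a solution to the limiting equations comes out of the
argument, and so does their meaning: $A$ is the limit in law of one weight, and $\eta$ is the limit of the
intercept. In \mysec{spec}, we prove \cite[Theorem~2]{Bach} in about a page. The method there is
classical, and the gain is that no deterministic equivalent has to be imported or extended. Vanishing
aspect ratios need no separate treatment in either proof.

\subsection{Related work}

\paragraph{Exact asymptotics of convex estimators.}
The only earlier proofs of the two theorems that we know are those of~\cite{Bach}, to which the
statements and the functional in \eq{Psi} are due. General tools for such limits include the
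CGMT~\cite{TOH,TAH} and its matrix version~\cite{GMH}, Gaussian integration by parts~\cite{Bellec}, and
interpolation~\cite{ZLTL}. Proving uniqueness for a scalar system through a convex problem over random
variables, as we do in our last step, is a known device~\cite{BK}.

\paragraph{Leave-one-out arguments and symmetry.}
Our proof is closest to the leave-one-out method of El Karoui et al.~\cite{EKBBLY,EK}. That method
approximates the effect of one observation by a Newton step, and identifies the trace of an inverse
Hessian by also leaving out a predictor. We need neither operation. The representation of an equivariant
estimator in Proposition~\ref{prop:rot} is taken from~\cite{EKBBLY} and \cite[Lemma~2.1]{ZSC}, where it
describes the estimator in terms of scalars whose limits are found by other means. Our point is that,
applied to a frozen problem, it also finds those limits. Leave-one-out problems indexed by the value of
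one coordinate are used for the Lasso in \cite[Appendix~B]{CMW}, together with Gaussian comparison.
Reading the law of the root of a monotone equation from the values of the equation at fixed points goes
back at least to Huber~\cite{Huber}.

\paragraph{Random matrix theory.}
For the spectral estimator, \cite{Bach} invokes a deterministic equivalent from~\cite{BachRP} and extends
it to two resolvents by leaving out one vector. We use the same standard rank-one update~\cite{BS}, but
only to compute two expectations. Equivalents for products of resolvents in other covariance models can
be found in~\cite{AZP}.

\section{Problem setup}
\label{sec:setup}

We recall the definitions of~\cite{Bach}, and then state the one finite-sample fact that we need.

\subsection{Model and samples}

Let $\Delta\in\R^m$ and $s=\|\Delta\|^2$. The data are independent vectors
$x_1,\dots,x_{n_p}\sim p=\Normal(\Delta,I)$ and $y_1,\dots,y_{n_q}\sim q=\Normal(0,I)$. Their sample
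means are $\hat\mu_p$ and $\hat\mu_q$, and $\hDelta=\hat\mu_p-\hat\mu_q$. Their centered sample
covariances, with normalizations $1/n_p$ and $1/n_q$, are $\hat C_p$ and $\hat C_q$.

As always for Gaussian samples, the centered observations are independent of the means, and their joint
law is unchanged when the same orthogonal matrix is applied to all of them. Moreover, $n_p\hat C_p$ and
$n_q\hat C_q$ are sums of $n_p-1$ and $n_q-1$ terms $gg^\top$, with independent standard Gaussian vectors
$g$. For matrices, $\|\cdot\|$ is the operator norm.

\subsection{Estimators and evaluation criteria}

For $\tau>0$, the variational estimator $\hat\theta$ maximizes the strongly concave function
\[
 \widehat\J(\theta)=\theta^\top\hat\mu_p-\log\Big(\frac1{n_q}\sum_{j=1}^{n_q}e^{\theta^\top y_j}\Big)
 -\frac\tau2\|\theta\|^2 .
\]
The fitted potential is $\hat v(x)=\hat\theta^\top x+\hat c$, where
$\hat c=-\log\big(\frac1{n_q}\sum_je^{\hat\theta^\top y_j}\big)$. With $Z_q(v)=\E_q[e^v]$, it is
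evaluated through $\J(v)=\E_p[v]-\log Z_q(v)$ and $\K(v)=\E_p[v]-Z_q(v)+1$. The Gaussian moment
generating function gives
\begin{equation}
 \log Z_q(\hat v)=\hat c+\tfrac12\|\hat\theta\|^2,\qquad
 \J(\hat v)=\hat\theta^\top\Delta-\tfrac12\|\hat\theta\|^2,\qquad
 \K(\hat v)=\J(\hat v)+\log Z_q(\hat v)-Z_q(\hat v)+1 .
 \label{eq:scores}
\end{equation}

For $\zeta>0$ and $\rho\in[0,1]$, the spectral estimator is built from
$\hat\mu(\rho)=\rho\hat\mu_p+(1-\rho)\hat\mu_q$, $\hat C(\rho)=\rho\hat C_p+(1-\rho)\hat C_q$, and
\begin{equation}
 \hat\beta(\rho)=\big(\hat C(\rho)+\rho(1-\rho)\hDelta\hDelta^\top+\zeta I\big)^{-1}\hDelta .
 \label{eq:beta}
\end{equation}

\subsection{Rotation invariance}

Let $V$ be the first coordinate of a uniform point on the unit sphere of $\R^{m-1}$, independent of all
other variables. Writing this point as a normalized Gaussian vector shows that
$\sqrt m\,V\Rightarrow\Normal(0,1)$ as $m\to\infty$, where $\Rightarrow$ denotes convergence in law.

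\begin{proposition}[Stochastic representation~\cite{EKBBLY,ZSC}]
\label{prop:rot}
Fix $u,d\in\R^m$ with $d\ne0$, and write $x^\perp$ for the projection of $x$ orthogonally to $d$. Let
$(\theta,S)\in\R^m\times\R$ be random, and assume that $(O\theta,S)$ has the law of $(\theta,S)$ for each
orthogonal matrix $O$ with $Od=d$. Set $\lambda=\theta^\top d/\|d\|^2$. Then, jointly with
$(\lambda,\|\theta\|,S)$,
\[
 u^\top\theta\ \overset{\rm law}{=}\ \lambda\,u^\top d+\|u^\perp\|\,\|\theta^\perp\|\,V .
\]
\end{proposition}

\begin{proof}
Replace $\theta=\lambda d+\theta^\perp$ by $O\theta$, with $O$ independent and uniform among orthogonal
matrices fixing $d$. This keeps the law of $(\theta,S)$ and the value of $(\lambda,\|\theta\|,S)$. Given
$(\theta,S)$, the vector $O\theta^\perp$ is uniform on the sphere of radius $\|\theta^\perp\|$ in the
hyperplane orthogonal to $d$.
\end{proof}

\section{High-dimensional limits}
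\label{sec:hd}

\begin{assumption}[Proportional regime]
\label{ass:hd}
The signal strength $s$ is fixed. As $m\to\infty$, we have $m/n_p\to\alpha_p\in[0,\infty)$ and
$m/n_q\to\alpha_q\in[0,\infty)$.
\end{assumption}

Set $R=s+\alpha_p+\alpha_q$. By Gaussian and chi-square tail bounds and the Borel--Cantelli lemma, the
Gram matrix of $(\Delta,\hat\mu_p-\Delta,\hat\mu_q)$ tends almost surely to $\Diag(s,\alpha_p,\alpha_q)$.
Hence, almost surely, the sample means are bounded and
\begin{equation}
 \|\hDelta\|^2\to R,\qquad \Delta^\top\hDelta\to s,\qquad
 \hat\mu_p^\top\hDelta\to s+\alpha_p,\qquad \hat\mu_q^\top\hDelta\to-\alpha_q .
 \label{eq:means}
\end{equation}

\subsection{Deterministic equivalent for the variational estimator}
\label{sec:var}

Let $H\sim\Normal(0,1)$ and $r^2=s+\alpha_p$. For a measurable function $A=A(H)\geqslant0$ with
$\E[A]=1$, define
\begin{equation}
 \Psi(A)=\E[A\log A-A+1]+\frac1{2\tau}\Big(\big(r^2+\alpha_q\E[A^2]\big)^{1/2}-\E[AH]\Big)_+^2 .
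 \label{eq:Psi}
\end{equation}
We set $\Psi(A)=+\infty$ if $\E[A\log A]$ or $\alpha_q\E[A^2]$ is infinite, with $0\cdot\infty=0$.
Otherwise $AH$ is integrable, because $A|H|\leqslant A\log A-A+e^{|H|}$.

\begin{theorem}[Variational limit; Theorem~1 of~\cite{Bach}]
\label{thm:var}
Let Assumption~\ref{ass:hd} hold, with $\tau>0$ and $R>0$. Then $\Psi$ has a unique minimizer $A$, and
there are unique scalars $\xi>0$, $B>0$ and $\eta\in\R$ such that
\begin{equation}
 \log A+\frac{\xi\alpha_q}{B}A=\eta+\xi H\ \text{ a.s.},\quad\ \
 \E[A]=1,\quad\ \ B^2=r^2+\alpha_q\E[A^2],\quad\ \ \E[AH]=B-\tau\xi .
 \label{eq:system}
\end{equation}
In probability,
\begin{equation}
 \widehat\J(\hat\theta)\to\min\Psi,\quad\ \
 \|\hat\theta\|^2\to\xi^2,\quad\ \ \hat\theta^\top\Delta\to\frac{\xi s}{B},\quad\ \
 \hat c\to\eta=\E[A\log A]+\tau\xi^2-\frac{\xi r^2}{B}.
 \label{eq:limits}
\end{equation}
With $z=\eta+\xi^2/2$ and $\J_{\rm var}=\xi s/B-\xi^2/2$, we thus have $\log Z_q(\hat v)\to z$,
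$\J(\hat v)\to\J_{\rm var}$ and $\K(\hat v)\to\J_{\rm var}+z-e^z+1$ in probability.
\end{theorem}

\begin{proof}
Write $n=n_q$ and $\alpha=\alpha_q$. By the definition of $\hat c$ and the optimality of $\hat\theta$, the
weights $a_j=\exp(\hat\theta^\top y_j+\hat c)$ satisfy
\begin{equation}
 \frac1n\sum_{j=1}^na_j=1,\qquad \frac1n\sum_{j=1}^na_jy_j=\hat\mu_p-\tau\hat\theta .
 \label{eq:kkt}
\end{equation}
We will find the limit of the following three scalars, which are symmetric in $y_1,\dots,y_n$:
\[
 \hat T=(\hat\lambda,\hat\xi,\hat b)
 =\big(\hat\theta^\top\hDelta/\|\hDelta\|^2,\ \|\hat\theta\|,\ \hat c+\hat\theta^\top\hat\mu_q\big).
\]

\emph{Step 1: freezing one weight.}
Let $\bar y$ be the mean of $y_1,\dots,y_{n-1}$, and set
\[
 w=y_n-\bar y\sim\Normal\big(0,\tfrac n{n-1}I\big),\qquad
 F(\theta)=\log\Big(\frac1{n-1}\sum_{j<n}e^{\theta^\top(y_j-\bar y)}\Big),
\]
so that $\hat\mu_q=\bar y+w/n$. The three blocks $\hDelta$, $w$ and $(y_j-\bar y)_{j<n}$ are jointly
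Gaussian and uncorrelated, so $\hDelta$, $w$ and $F$ are independent. For $t\in(0,n)$, let $\theta_t$
maximize the $\tau$-strongly concave function
\[
 \Phi_t(\theta)=\theta^\top d_t-\Big(1-\frac tn\Big)F(\theta)-\frac\tau2\|\theta\|^2,
 \qquad\text{where}\quad d_t=\hDelta-\frac{t-1}{n}\,w,
\]
and define the score $X_t=\theta_t^\top w-F(\theta_t)$. Note that $\theta_1$ does not involve $w$.

Subtracting $\bar y$ from both sides of the second equation in \eq{kkt} gives
$(1-\frac{a_n}n)\nabla F(\hat\theta)+\frac{a_n}nw=\hDelta+\frac1nw-\tau\hat\theta$, which says that
$\hat\theta=\theta_{a_n}$. Since $\sum_{j<n}a_j=n-a_n$, we also have
\begin{equation}
 \log\frac{n-a_n}{n-1}=\hat c+\hat\theta^\top\bar y+F(\hat\theta).
 \label{eq:intercept}
\end{equation}
Subtracting this from $\log a_n=\hat c+\hat\theta^\top y_n$ gives $X_{a_n}=\ell_n(a_n)$, where
$\ell_n(t)=\log\frac{(n-1)t}{n-t}$.

Next, $\Phi_t(\theta)-\Phi_{t'}(\theta)=\frac{t'-t}{n}(\theta^\top w-F(\theta))$. Adding the inequalities
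$\Phi_t(\theta_t)\geqslant\Phi_t(\theta_{t'})$ and $\Phi_{t'}(\theta_{t'})\geqslant\Phi_{t'}(\theta_t)$
thus yields $(t'-t)(X_t-X_{t'})\geqslant0$. So $X_t$ is nonincreasing in $t$, whereas $\ell_n$ is strictly
increasing, and the two meet at $a_n$. Therefore
\begin{equation}
 a_n>t\quad\Longleftrightarrow\quad X_t>\ell_n(t).
 \label{eq:switch}
\end{equation}

\emph{Step 2: one weight does not affect the three scalars.}
Jensen's inequality, convexity and $F(0)=0$ give
$0\leqslant F(\theta_t)\leqslant\theta_t^\top\nabla F(\theta_t)$. The two terms of
$d_t=\tau\theta_t+(1-\frac tn)\nabla F(\theta_t)$ thus have a nonnegative inner product, so
\begin{equation}
 \tau\|\theta_t\|\leqslant\|d_t\|,\qquad
 \Big(1-\frac tn\Big)\|\nabla F(\theta_t)\|\leqslant\|d_t\|,\qquad \theta_t^\top d_t\geqslant0 .
 \label{eq:bounds}
\end{equation}
If $a_n>1$, then $\log a_n\leqslant\ell_n(a_n)=X_{a_n}\leqslant X_1\leqslant\theta_1^\top w$. Integrating
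over $w$ first, we get
\begin{equation}
 \E[a_n^4]\leqslant1+\E\big[e^{4\theta_1^\top w}\big]
 \leqslant1+\E\big[e^{16\|\hDelta\|^2/\tau^2}\big]=O(1).
 \label{eq:moment}
\end{equation}
Indeed, $\E[e^{c\|\hDelta\|^2}]=(1-2c\nu)^{-m/2}e^{cs/(1-2c\nu)}\to e^{cR}$ for each $c$, where
$\nu=1/n_p+1/n_q$.

Set $T_t=\big(\theta_t^\top d_t/\|d_t\|^2,\|\theta_t\|,-F(\theta_t)\big)$, and let $t$ be either a
constant or $a_n$. In both cases $t=O_\P(1)$. Since $\|w\|/n=o_\P(1)$, we have $\|d_t-\hDelta\|=o_\P(1)$.
By \eq{bounds}, $\|\theta_t\|$ and $\|\nabla F(\theta_t)\|$ are $O_\P(1)$, and so is $T_t$. Strong concavity
gives
\[
 \tau\|\theta_t-\theta_1\|\leqslant\|\nabla\Phi_t(\theta_1)\|
 =\frac{|t-1|}{n}\,\|w-\nabla F(\theta_1)\|=o_\P(1).
\]
By convexity, $F(\theta_t)-F(\theta_1)$ lies between $\nabla F(\theta_1)^\top(\theta_t-\theta_1)$ and
$\nabla F(\theta_t)^\top(\theta_t-\theta_1)$, so it is also $o_\P(1)$. Finally, \eq{intercept} shows that
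$\hat b=-F(\hat\theta)+o_\P(1)$. As $\|\hDelta\|^2\to R>0$, we conclude that
\begin{equation}
 T_t=T_1+o_\P(1),\qquad \hat T=T_1+o_\P(1).
 \label{eq:stable}
\end{equation}

\emph{Step 3: the law of one weight.}
The sequence $T_1$ is tight. Consider any subsequence along which $T_1\Rightarrow T=(\lambda,\xi,b)$. For
now $T$ may be random; it satisfies $\lambda\geqslant0$ and $\lambda^2R\leqslant\xi^2$. Let
$\hat G=w^\top\hDelta$. Since $w$ is independent of $(\hDelta,T_1)$, we have
$(T_1,\hat G)\Rightarrow(T,G)$, with $G\sim\Normal(0,R)$ independent of $T$.

Fix $t>0$ and condition on $(\hDelta,w)$. Applying an orthogonal matrix $O$ that fixes $d_t$ to all the
vectors $y_j-\bar y$, $j<n$, preserves their law and turns $(\theta_t,F(\theta_t))$ into
$(O\theta_t,F(\theta_t))$. Proposition~\ref{prop:rot} therefore applies with $d=d_t$ and $u=w$. Writing
$T_t=(\lambda_t,\xi_t,b_t)$, it gives, jointly with $(T_t,\hat G)$,
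\[
 X_t\ \overset{\rm law}{=}\ b_t+\lambda_t\,w^\top d_t
 +\big(\xi_t^2-\lambda_t^2\|d_t\|^2\big)^{1/2}\,\|w^\perp\|\,V .
\]
Here $w^\top d_t=\hat G-(t-1)\alpha+o_\P(1)$, and
$\|w^\perp\|^2=\|w\|^2-(w^\top d_t)^2/\|d_t\|^2=m(1+o_\P(1))$. Let $Z\sim\Normal(0,1)$ be independent of
$(T,G)$, and define $\eta$ and $H$ by
\[
 \eta=b+\alpha\lambda,\qquad \xi H=\lambda G+(\xi^2-\lambda^2R)^{1/2}Z,
\]
with $H=Z$ if $\xi=0$. Given $T$, the variable $H$ is standard Gaussian. Slutsky's lemma and \eq{stable}
give
\[
 \big(\hat T,\ \hat G,\ X_t-\ell_n(t)\big)\Rightarrow
 \big(T,\ G,\ \eta+\xi H-\alpha\lambda t-\log t\big).
\]
Let $A>0$ be the unique solution of
\begin{equation}
 \log A+\alpha\lambda A=\eta+\xi H .
 \label{eq:A}
\end{equation}
The last coordinate of the limit has the sign of $A-t$. Hence, by \eq{switch},
$\E[\phi(\hat T,\hat G)1_{a_n>t}]\to\E[\phi(T,G)1_{A>t}]$ for every bounded continuous $\phi$ and every
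$t>0$ with $\P(A=t)=0$. This proves that
\begin{equation}
 (\hat T,\hat G,a_n)\Rightarrow(T,G,A).
 \label{eq:law}
\end{equation}

\emph{Step 4: averaging the optimality conditions.}
By \eq{kkt}, $\frac1n\sum_ja_j(y_j-\hat\mu_q)=\hDelta-\tau\hat\theta$. Take inner products with $\hDelta$
and with $\hat\theta$, and note that $\hat\theta^\top(y_j-\hat\mu_q)=\log a_j-\hat b$. Each of the
quantities
\[
 a_j-1,\qquad
 a_j(y_j-\hat\mu_q)^\top\hDelta-(1-\tau\hat\lambda)\|\hDelta\|^2,\qquad
 a_j(\log a_j-\hat b)-\hat\lambda\|\hDelta\|^2+\tau\hat\xi^2
\]
then sums to zero over $j$. Multiply by $\phi(\hat T)$, with $\phi$ continuous and compactly supported. By
exchangeability, the term $j=n$ has expectation zero. We have
$(y_n-\hat\mu_q)^\top\hDelta=(1-\frac1n)\hat G$, and $a_n$, $\hat G$ and $\|\hDelta\|$ have bounded fourth
moments, by \eq{moment} and because $\hat G$ is Gaussian given $\hDelta$. The three products are thus
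bounded in $L_2$, and \eq{law} lets us pass to the limit in their expectations. Since $\phi$ is arbitrary,
for almost every value of $T$,
\begin{equation}
 \E[A]=1,\qquad \E[AG]=(1-\tau\lambda)R,\qquad \E[A(\log A-b)]=\lambda R-\tau\xi^2,
 \label{eq:three}
\end{equation}
where the expectations are now over $(G,Z)$ only. Fix such a value of $T$. All moments of
$A\leqslant e^{\eta+\xi H}$ are finite, and we set $B=(r^2+\alpha\E[A^2])^{1/2}>0$.

If $\xi=0$, then $\lambda=0$ and $A$ is constant, so the second identity reads $0=R$, which is excluded.
Thus $\xi>0$, and $\E[G\,|\,H]=\lambda RH/\xi$. Insert this in the second identity, and insert
$\log A-b=\xi H-\alpha\lambda(A-1)$ in the third. They become
\[
 \lambda\,\big(\E[AH]+\tau\xi\big)=\xi,\qquad \xi\,\big(\E[AH]+\tau\xi\big)=\lambda B^2 .
\]
Hence $\lambda=\xi/B$ and $\E[AH]+\tau\xi=B$. Together with \eq{A}, this is \eq{system}. In particular,
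that system has a solution.

\emph{Step 5: uniqueness and conclusion.}
Let $(A,\xi,B,\eta)$ be any solution of \eq{system} with $\xi,B>0$, and let $\tilde A$ satisfy
$\Psi(\tilde A)<\infty$. We use $\frac1{2\tau}x_+^2\geqslant\xi x-\frac\tau2\xi^2$ and the Cauchy--Schwarz
inequality $B\,(r^2+\alpha\E[\tilde A^2])^{1/2}\geqslant r^2+\alpha\E[A\tilde A]$. They give
\[
 \Psi(\tilde A)\geqslant
 \E\Big[\tilde A\Big(\log\tilde A+\frac{\xi\alpha}{B}A-\xi H\Big)\Big]+\frac{\xi r^2}{B}-\frac{\tau\xi^2}2
 =\E\Big[\tilde A\log\frac{\tilde A}{A}\Big]+\eta+\frac{\xi r^2}{B}-\frac{\tau\xi^2}2,
\]
with equality for $\tilde A=A$. The relative entropy on the right is positive unless $\tilde A=A$ almost
surely. So $A$ is the unique minimizer of $\Psi$, and
\begin{equation}
 \eta+\frac{\xi r^2}{B}-\frac{\tau\xi^2}2=\min\Psi=\Psi(A)=\E[A\log A]+\frac{\tau\xi^2}2,
 \label{eq:value}
\end{equation}
which is the formula for $\eta$ in \eq{limits}. Through \eq{system}, $A$ determines $B$, then $\xi$, then
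$\eta$. All subsequential limits $T$ are therefore equal to one constant, and in probability
\[
 \hat\lambda\to\lambda=\xi/B,\qquad \|\hat\theta\|\to\xi,\qquad \hat b\to\eta-\alpha\lambda .
\]
By \eq{value}, $\widehat\J(\hat\theta)=\hat\lambda\|\hDelta\|^2+\hat b-\frac\tau2\|\hat\theta\|^2$ tends
to $\min\Psi$.

Lastly, $\widehat\J$ is unchanged if $\hat\mu_p$ and $y_j$ are replaced by $\hDelta$ and $y_j-\hat\mu_q$.
Given the two means, Proposition~\ref{prop:rot} thus applies to $\hat\theta$ with $d=\hDelta$, and shows
that $u^\top\hat\theta=\hat\lambda\,u^\top\hDelta+o_\P(1)$ for $u=\Delta$ and $u=\hat\mu_q$. By
\eq{means}, $\hat\theta^\top\Delta\to\lambda s$ and $\hat c=\hat b-\hat\theta^\top\hat\mu_q\to\eta$. The
limits of the criteria follow from \eq{scores}.
\end{proof}

\subsection{Deterministic equivalent for the spectral estimator}
\label{sec:spec}

To obtain almost sure and uniform convergence, we use two textbook bounds. First, an $L$-Lipschitz
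function $f$ of a standard Gaussian vector satisfies
$\P(|f-\E f|>\varepsilon)\leqslant2e^{-\varepsilon^2/(2L^2)}$ \cite[Theorem~5.6]{BLM}. Second, the norm of
an $N\times m$ standard Gaussian matrix exceeds $C(\sqrt N+\sqrt m+t)$ with probability at most
$2e^{-t^2}$, for an absolute constant $C$ \cite[Theorem~4.4.5]{Vershynin}.

\begin{theorem}[Spectral limit; Theorem~2 of~\cite{Bach}]
\label{thm:spec}
Let Assumption~\ref{ass:hd} hold, with $\zeta>0$. For $\rho\in[0,1]$, there is a unique
$\omega(\rho)>\zeta$ such that
\begin{equation}
 \df_1(\rho):=\frac{\rho}{\omega(\rho)+\alpha_p\rho}+\frac{1-\rho}{\omega(\rho)+\alpha_q(1-\rho)}
 =1-\frac{\zeta}{\omega(\rho)} .
 \label{eq:omega}
\end{equation}
We have $\df_1(\rho)\in(0,1)$ and, for $\rho,\sigma\in[0,1]$,
\[
 \df_2(\rho,\sigma):=
 \frac{\alpha_p\rho\sigma}{(\omega(\rho)+\alpha_p\rho)(\omega(\sigma)+\alpha_p\sigma)}
 +\frac{\alpha_q(1-\rho)(1-\sigma)}{(\omega(\rho)+\alpha_q(1-\rho))(\omega(\sigma)+\alpha_q(1-\sigma))}
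 \in[0,1).
\]
Let $\chi_2(\rho,\sigma)=[\omega(\rho)\omega(\sigma)(1-\df_2(\rho,\sigma))]^{-1}$ and
$\kappa(\rho)=1+\rho(1-\rho)R/\omega(\rho)$. Almost surely, uniformly in $\rho,\sigma\in[0,1]$,
\[
 \Delta^\top\hat\beta(\rho)\to\frac{s}{\omega(\rho)\kappa(\rho)},\quad\
 \hat\mu(\rho)^\top\hat\beta(\rho)\to\frac{\rho(s+\alpha_p)-(1-\rho)\alpha_q}{\omega(\rho)\kappa(\rho)},
 \quad\
 \hat\beta(\rho)^\top\hat\beta(\sigma)\to\frac{R\,\chi_2(\rho,\sigma)}{\kappa(\rho)\kappa(\sigma)} .
\]
\end{theorem}

\begin{proof}
Let $Q_\rho=(\hat C(\rho)+\zeta I)^{-1}$, so that $\|Q_\rho\|\leqslant1/\zeta$. Fix $\rho$ and $\sigma$,
and let $M$ denote any of $Q_\rho$, $Q_\sigma$ and $Q_\rho Q_\sigma$.

\emph{Step 1: reduction to scalars.}
By rotation invariance, $\E[M]$ commutes with all orthogonal matrices. Hence
$\E[Q_\rho]=\gamma_\rho I$ and $\E[Q_\rho Q_\sigma]=\chi I$, for bounded scalars $\gamma_\rho>0$ and
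$\chi$ that depend on $m$.

Write $\hat C(\rho)=W^\top W$, where the rows of $W$ are the Gaussian vectors $g$ of \mysec{setup},
multiplied by $(\rho/n_p)^{1/2}$ or $((1-\rho)/n_q)^{1/2}$. From
$dQ_\rho=-Q_\rho(dW^\top W+W^\top dW)Q_\rho$ and $\|WQ_\rho\|\leqslant1/(2\sqrt\zeta)$, we get
$\|dQ_\rho\|\leqslant\zeta^{-3/2}\|dW\|$. So $\frac1m\tr M$ and $u^\top Mv$, for unit vectors $u$ and $v$,
are $O(m^{-1/2})$-Lipschitz functions of the vectors $g$. These vectors are independent of the sample
means. Gaussian concentration given the means and the Borel--Cantelli lemma show that, almost surely,
\begin{equation}
 \tfrac1m\tr(M-\E[M])\to0,\qquad u^\top(M-\E[M])v\to0
 \quad\text{for }u,v\in\{\Delta,\hat\mu_p,\hat\mu_q\}.
 \label{eq:conc}
\end{equation}

\emph{Step 2: computing the scalars.}
Delete one term $gg^\top$ from $n_p\hat C_p$, and mark the resulting matrices with a prime. The matrix
$M'$ is independent of $g$, so $g^\top M'g$ has conditional mean $\tr M'$ and conditional variance at most
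$2m\|M'\|^2$. Also, $M-M'$ has bounded norm and rank at most two. By \eq{conc},
$\frac1mg^\top M'g=\frac1m\tr\E[M]+o_\P(1)$. The Sherman--Morrison identity
$Q_\rho g=Q_\rho'g/(1+\frac\rho{n_p}g^\top Q'_\rho g)$ then gives
\[
 \frac1m\E[g^\top Q_\rho g]=\frac{\gamma_\rho}{1+\alpha_p\rho\gamma_\rho}+o(1),\qquad
 \frac1m\E[g^\top Q_\rho Q_\sigma g]
 =\frac{\chi}{(1+\alpha_p\rho\gamma_\rho)(1+\alpha_p\sigma\gamma_\sigma)}+o(1),
\]
where we may take expectations because $\frac1mg^\top Mg$ is bounded in $L_2$. For a term of
$n_q\hat C_q$, the same holds with $(\alpha_q,1-\rho,1-\sigma)$ in place of $(\alpha_p,\rho,\sigma)$.
Applying $\frac1m\E\tr$ to $I=(\hat C(\rho)+\zeta I)Q_\rho$ and to
$Q_\sigma=(\hat C(\rho)+\zeta I)Q_\rho Q_\sigma$, we obtain
\begin{align}
 1&=f_\rho(\gamma_\rho)+o(1),\qquad\text{where}\quad
 f_\rho(x)=\zeta x+\frac{\rho x}{1+\alpha_p\rho x}+\frac{(1-\rho)x}{1+\alpha_q(1-\rho)x},
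 \label{eq:first}\\
 \gamma_\sigma&=\chi\Big[\zeta+\frac{\rho}{(1+\alpha_p\rho\gamma_\rho)(1+\alpha_p\sigma\gamma_\sigma)}
 +\frac{1-\rho}{(1+\alpha_q(1-\rho)\gamma_\rho)(1+\alpha_q(1-\sigma)\gamma_\sigma)}\Big]+o(1).
 \label{eq:second}
\end{align}
We have $f_\rho(0)=0$ and $f_\rho'>\zeta$ on $[0,\infty)$. Thus $f_\rho(x)=1$ has a unique positive root,
which is less than $1/\zeta$ and continuous in $\rho$. Calling this root $1/\omega(\rho)$ gives
\eq{omega}, and \eq{first} forces $\gamma_\rho\to1/\omega(\rho)$. Now use
$\frac1{1+x}=1-\frac x{1+x}$ on the two factors that involve $\sigma$ in \eq{second}. The bracket tends to
\[
 \zeta+\omega(\rho)\df_1(\rho)-\omega(\rho)\df_2(\rho,\sigma)=\omega(\rho)\big(1-\df_2(\rho,\sigma)\big).
\]
The bracket is at least $\zeta$, so $\df_2(\rho,\sigma)<1$ and $\chi\to\chi_2(\rho,\sigma)$.

\emph{Step 3: conclusion and uniformity.}
By Sherman--Morrison, $\hat\beta(\rho)=Q_\rho\hDelta/(1+\rho(1-\rho)\hDelta^\top Q_\rho\hDelta)$. By
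\eq{conc} and Step~2, we may replace $Q_\rho$ by $I/\omega(\rho)$ and $Q_\rho Q_\sigma$ by
$\chi_2(\rho,\sigma)I$ in each bilinear form that appears. Then \eq{means} gives the three limits, almost
surely for all rational $\rho$ and $\sigma$. Differentiating \eq{beta} gives
\[
 \Big\|\frac{d\hat\beta}{d\rho}\Big\|\leqslant
 \zeta^{-2}\big(\|\hat C_p\|+\|\hat C_q\|+\|\hDelta\|^2\big)\|\hDelta\|,
\]
which is almost surely bounded in $m$, by the norm bound above with $t=\sqrt m$. Since also
$\|\hat\beta(\rho)\|\leqslant\|\hDelta\|/\zeta$, the three random functions are Lipschitz uniformly in
$m$. They converge on a dense set to continuous functions, so they converge uniformly.
\end{proof}

\section{Conclusion}

\paragraph{Summary.}
The limit of the variational estimator is determined by the law of a single weight. Once that weight is
frozen, rotation invariance supplies both the Gaussian term and the linear term of \eq{intro}, and
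monotonicity removes the freezing. The functional $\Psi$ is needed only at the end, to show that the
limiting equations have one solution. The spectral limit follows from the same invariance and a rank-one
update.

\paragraph{Scope.}
The argument relies on Gaussian data and on an isotropic penalty with a positive coefficient, so it is
less general than the CGMT. Since it goes through subsequences, it gives no rate in
Theorem~\ref{thm:var}. We have not revisited the other parts of~\cite{Bach}, namely the zero-ridge
regime, the risk expansions and the nuclear penalty.

\subsection*{Tool disclosure}
This text and its proofs were produced by a large language model. No numerical computation or formal
verification was used.

\end{document}
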